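\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\oo}{\mathrm{o}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Accelerating Model-Assisted Phase I Trials\\ Without Changing Their Conclusions}

\bigskip
Abstract
\end{center}
When toxicity takes a long window to assess, a phase I trial usually either waits after every cohort or acts on pending data, which changes the design. We ask how fast the original complete-data trial can be carried out. A schedule may treat cohorts in batches and out of order, but it must collect all the data that the complete-data trial would collect, so it always selects the same dose. Any further cohorts are surplus. For a fixed number of doses and decision tables with smooth boundaries, including the keyboard, mTPI and BOIN designs, we give an explicit schedule that completes a trial of $N$ cohorts in $O(\log^3N)$ assessment windows on average, with expected surplus at most $1/N$. This holds uniformly over dose--toxicity curves and needs no model for the time to toxicity. For tables without an overdose elimination rule, the order $\log^3N$ is optimal among batch schedules in the worst case over curves, even if an expected surplus of $N^{1-\alpha}$ is allowed. In contrast, the power-model continual reassessment method, also without elimination, needs at least order $\sqrt N$ batches to keep the expected surplus bounded, under a curve for which its model is correct. The results are asymptotic in $N$.

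\section{Introduction}
A phase I design chooses each dose from the dose limiting toxicities (DLTs) seen so far, and each outcome takes an assessment window to establish. Run as written, a trial of $N$ cohorts lasts $N$ windows, however quickly patients arrive. With late-onset toxicity, this waiting accounts for most of the length of the trial.

The usual remedy is to act on pending data. Cheung and Chappell (2000) added follow-up weights to the continual reassessment method (CRM; O'Quigley et al., 1990). Lin and Yuan (2018) did so for model-assisted designs, whose decisions are read from a table of the data at the current dose. These include the keyboard (Yan et al., 2017), modified toxicity probability interval (mTPI; Ji et al., 2010) and Bayesian optimal interval (BOIN; Liu and Yuan, 2015) designs. Their simulations show much shorter trials, with accuracy close to a complete-data benchmark. A time-to-event design is nevertheless a different design, and its behavior depends on the accrual rate and the time to toxicity. Zhou and Ji (2020) review such methods.

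Two earlier ideas leave the design intact. The look-ahead rule of Thall et al.\ (1999) treats the next patient early when the pending outcomes cannot affect the dose, and Zhou et al.\ (2020) relax certainty to high probability. Such a rule has to wait whenever the data sit on a decision boundary. The queue method of Joulani et al.\ (2013) stores outcomes by treatment arm and feeds them to the undelayed algorithm. Used with batches, it finishes in $W$ windows at the price of up to order $N/W$ unneeded cohorts. Multistage tests (Bartroff, 2007) and batched bandit algorithms (Perchet et al., 2016; Gao et al., 2019) need few rounds, but they preserve an asymptotic risk and not the trial itself.

This article determines how much of the waiting is necessary. We show that a model-assisted trial can be reproduced in $O(\log^3N)$ windows under every dose--toxicity curve. With probability at least $1-N^{-2}$, the accelerated trial treats exactly the same number of patients, and sees exactly the same number of DLTs, at every dose. For designs without an overdose elimination rule we prove a matching worst-case lower bound, and a lower bound of order $\sqrt N$ for the CRM. Using only the data at the current dose is commonly regarded as a concession to simplicity. In this worst-case sense it gives an exponential advantage in speed.

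The schedule rests on one observation. We need not know where the next cohort will go, as long as we know that the trial will come back to the current dose. Its ingredients have precedents: one list of outcomes per dose, as in abelian networks (Bond and Levine, 2016); batches proportional to the squared distance from a boundary, as in the walk on spheres (Muller, 1956); and an analysis by crossings between adjacent doses, as for self-interacting random walks (T\'oth, 1996).

Section 2 describes the schedule and states the theorems. Section 3 gives an example, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

\section{Methodology}
There are $J\ge2$ doses with DLT probabilities $p_1,\ldots,p_J$, a target rate $\phi$, an assessment window $\tau$, and at most $N\ge2$ cohorts of fixed size $g$. Let $x_{ji}$ be the proportion of DLTs in the $i$th cohort treated at dose $j$. The variables $gx_{ji}\sim\mathrm{Binom}(g,p_j)$ are independent. We call $(x_{j1},x_{j2},\ldots)$ \emph{row} $j$ and put $y_j(n)=\sum_{i\le n}x_{ji}$.

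\subsection{Model-assisted designs}
A \emph{boundary} with slope $\lambda\in(0,1)$ is a real function $f$ such that, for some $K\ge1$,
\begin{equation}\label{smooth}
f(0)=0,\qquad |f(n)-f(n-1)-\lambda|\le K/\sqrt n\quad(n\ge1).
\end{equation}
A \emph{table} consists of boundaries $f_\e(n)<f_\dd(n)$, $n\ge1$, with slopes $\lambda_\e<\lambda_\dd$. It may also have an \emph{overdose rule}, given by a boundary $f_\oo(n)>f_\e(n)$ with slope $\lambda_\oo<\lambda_\dd$. Define the \emph{margins}
\[
Z^\e_j(n)=f_\e(n)-y_j(n),\qquad Z^\dd_j(n)=y_j(n)-f_\dd(n),\qquad Z^\oo_j(n)=y_j(n)-f_\oo(n).
\]
The trial starts at dose 1 with all doses open. After the $n$th cohort at dose $j$, it applies the first of these rules that fits.
\begin{itemize}
\item If $Z^\oo_j(n)\ge0$, close doses $j,\ldots,J$ and move to $j-1$, stopping if $j=1$.
\item If $Z^\dd_j(n)\ge0$ and $j>1$, move to $j-1$.
\item If $Z^\e_j(n)\ge0$ and dose $j+1$ exists and is open, move to $j+1$.
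\item Otherwise stay at $j$.
\end{itemize}
The BOIN, keyboard and mTPI designs have this form, with or without the usual rule that eliminates a dose when $\Pr(p_j>\phi\mid\text{data})>0.95$; see Section 5.1.

\subsection{Schedules with pending DLT data}
Running a design on the rows, one cohort at a time, defines the \emph{reference trial}. Let $n_j^*$ be the number of cohorts it treats at dose $j$.

\medskip\noindent{\bf Definition} ({\it Schedule}) \ A schedule treats cohorts in batches. It chooses the number of cohorts at each dose in a batch from the outcomes of earlier batches and from independent randomization. Almost surely, it must end with $m_j\ge n_j^*$ cohorts treated at each dose $j$. Its \emph{duration} $W$ is the number of batches, and its \emph{surplus} is $U=\sum_j(m_j-n_j^*)$.

\medskip
Any schedule can replay the reference trial, so it selects the same maximum tolerated dose (MTD). When $U=0$, the two trials have identical data at every dose. Each batch is followed for one full window, so no assumption on the time to toxicity is needed. The calendar length is at most $W\tau$ plus the time spent recruiting.

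Lower bounds on $W$ also apply to procedures that use partial follow-up, provided that no DLT can occur in some initial period $\tau_0>0$. Indeed, the cohorts enrolled in each period of length $\tau_0$ then form a batch, with the onset times acting as randomization.

\subsection{Reordered look-ahead schedule}
Fix a tolerance $s\in(0,1]$ and set
\[
L=\log(2JN^3/s),\qquad \Lambda=9(\sqrt L+2K)^2+K_\oo^2,\qquad h(z)=\lfloor\max(z,0)^2/\Lambda\rfloor .
\]
Here $K_\oo=\sup_{n\ge0}\{f_\oo(n)-f_\dd(n)\}<\infty$, with $K_\oo=0$ if there is no overdose rule. A margin of absolute size $z$ is very likely to keep its sign for $h(z)$ more cohorts. These horizons can be tabulated with the design.

The schedule runs in cycles. At the start of a cycle, the treated cohorts are the first $t$ cohorts of the reference trial, whose next dose is $j$. With all margins evaluated at the current counts, let
\begin{gather*}
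H^+=h\bigl(\max\{-Z_j^\e,\,Z_{j+1}^\dd\}\bigr),\qquad H^-=h\bigl(\max\{-Z_j^\dd,\,Z_{j-1}^\e\}\bigr),\qquad H^\oo=h(-Z_j^\oo),\\
H=\min\{H^+,\,H^-,\,H^\oo,\,\lfloor(N-t-1)/2\rfloor\}.
\end{gather*}
We take $H^+=\infty$ if $j$ is the highest open dose, $H^-=\infty$ if $j=1$, and $H^\oo=\infty$ if there is no overdose rule. Thus $H^+$ is large if dose $j$ is far from escalating, \emph{or} if dose $j+1$ would send the trial straight back. The cycle has two batches.
\begin{enumerate}
\item Treat $H+1$ cohorts at dose $j$.
\item Apply the table to the first $H$ of them in turn. Treat one cohort at $j+1$ for each escalation and one at $j-1$ for each de-escalation. Skip this batch if it is empty.
\end{enumerate}
Then replay the reference trial. If the treated cohorts again form an initial segment of it, start a new cycle, unless the trial has ended. If they do not, finish with one cohort per batch, treating only those that the replay requests.

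\begin{thm}\label{upper}
Fix $J$, $g$ and a table. For all $N\ge2$, $s\in(0,1]$ and $p\in[0,1]^J$, the reordered look-ahead schedule satisfies
\[
\Pr(U>0)\le s/N,\qquad \E U\le s,\qquad \E W\le CL^2\log N,
\]
where $C$ depends only on $J$, $g$ and the table. If the table has an overdose rule, $L^2$ can be replaced by $L$. If no $p_j$ equals the slope of a boundary, then $\E W\le C_pL$, where $C_p$ also depends on $p$.
\end{thm}

Taking $s=1/N$ gives $O(\log^3N)$ windows. The next theorem shows that all three logarithms are needed, even by a schedule that knows $p$. It also shows that the small risk of a surplus cannot be removed.

\begin{thm}\label{lower}
Fix $J$, $g$, a table without an overdose rule, and a curve with $p_1=\lambda_\e$, $p_2=\lambda_\dd$ and $p_j>\lambda_\dd$ for $j\ge3$. For each $\alpha\in(0,1)$ there is $c>0$ such that, for all large $N$ and every schedule,
\begin{enumerate}
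\item[(a)] $\E U\le N^{1-\alpha}$ implies $\E W\ge c\log^3N$;
\item[(b)] $\E U=0$ implies $\E W\ge c\sqrt N$.
\end{enumerate}
\end{thm}

For these tables, the minimax expected duration over increasing curves is therefore of exact order $\log^3N$, for every bound on the expected surplus between $1/N$ and $N^{1-\alpha}$.

The exponent has an informal explanation. The schedule slows down only when two adjacent doses are near their boundaries at the same time. Their two margins behave like a reflected planar Brownian motion $B$. A cycle advances its time by about $|B|^2/\log N$, and the clock $\int^N|B_t|^{-2}\,dt$ is of order $\log^2N$, as in the winding law of Spitzer (1958).

\subsection{Comparison with the CRM}
Consider the CRM with power model $p_j(\theta)=\pi_j^{\exp(\theta)}$, skeleton $0<\pi_1<\cdots<\pi_J<1$, a normal prior on $\theta$, and no overdose or early stopping rule. It estimates $\theta$ by the posterior mean or mode. It then moves, by at most one level, toward the dose whose plug-in DLT probability is closest to $\phi$. Let $\theta_0$ solve $p_1(\theta_0)+p_2(\theta_0)=2\phi$.

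\begin{thm}\label{crm}
Suppose that the true curve is $p_j=p_j(\theta_0)$. There is $c>0$ such that, for all large $N$, every schedule for this CRM satisfies
\[
\E W\ge c\sqrt{N/(1+\E U)} .
\]
\end{thm}

The CRM pools the two doses into a single score. One random walk, instead of a pair, then has to stay away from zero, and it fails to do so far more often.

\section{Trial illustration}
Take the BOIN design with $\phi=0.3$, $N=30$, $g=1$ and no overdose rule. It escalates at an observed DLT rate of at most 0.236 and de-escalates at a rate of at least 0.358. The constant $\Lambda$ is too conservative at this sample size, so we use horizons that hold for all possible outcomes.

Suppose that after 23 patients the data are 0/12 at dose 1 and 4/11 at dose 2, and that the next dose is 2. None of the next three patients at dose 2 can trigger escalation, because $4/14>0.236$. Each of the next three at dose 1 must trigger it, because $3/15<0.236$. We may therefore take $H=3$ and treat four patients at dose 2 at once.

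Let their outcomes be 0, 1, 0, 1. The running rates 4/12, 5/13 and 5/14 call for staying, de-escalating and staying, so the second batch is one patient at dose 1. The reference trial treats these five patients at doses 2, 2, 1, 2, 2, in five windows. Look-ahead in the original order needs four windows, because every decision at dose 2 depends on the latest outcome. Reordering needs two.

\section{Concluding remarks}
For a model-assisted design, only a vanishing fraction of the waiting in a long trial is needed to obtain its result, and the rest can be removed without modeling the time to toxicity.

The theorems concern orders of magnitude. Their constants are not optimized, we report no simulations, and we do not claim a gain over time-to-event designs at customary sample sizes. Reordering relies on patients being exchangeable over time. The lower bounds are proved at particular curves and without an overdose rule. With that rule, the number of dose changes is bounded and Theorem \ref{upper} gives $O(\log^2N)$ windows, an order that we have not shown to be optimal. Nor have we proved an upper bound matching Theorem \ref{crm}.

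\section{Supplementary Material}
Positive constants $c$ and $C$ may change from line to line. We write $\mu^-=\max(-\mu,0)$.

\subsection{Boundaries of the standard designs}
The BOIN boundaries are linear. The keyboard, mTPI and overdose decisions are monotone in the DLT count, because the beta posteriors have a monotone likelihood ratio. They are therefore given by thresholds, and finitely many values of $n$ can be accommodated by enlarging $K$.

With $Y$ DLTs in $m=gn$ patients and a uniform prior,
$\Pr(p_j>\lambda\mid Y)=\Pr\{\mathrm{Binom}(m+1,\lambda)\le Y\}$.
The overdose rule compares this probability, at $\lambda=\phi$, with a constant in $(0,1)$. When $Y/m$ is near an endpoint $\lambda$ of the target interval, the keyboard and mTPI rules do the same up to an exponentially small error, since only the two intervals adjacent to $\lambda$ carry appreciable mass. The continuity-corrected Edgeworth expansion of the binomial distribution has error $O(1/m)$ (Esseen, 1945). Inverting it shows that each threshold can be chosen as $f(n)=\lambda n+a\sqrt n+b+O(n^{-1/2})$. This implies \eqref{smooth}.

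\subsection{Random walk estimates}
\begin{lem}\label{walk}
Let $S$ be a random walk from 0 whose increments $\xi$ satisfy $|\xi|\le B$, $\E\xi^2\ge v>0$ and $\E\xi=\nu$. Put $M_m=\max_{0\le i\le m}S_i$. For $m,x\ge1$,
\[
\Pr(M_m\le x)\le Cx(m^{-1/2}+\nu^-).
\]
If $|\nu|\le K'/\sqrt m$, $m\ge C$ and $1\le x\le\sqrt m$, then $\Pr(M_m\le x)\ge cx/\sqrt m$. The constants depend only on $B$, $v$ and $K'$.
\end{lem}
\begin{proof}
Let $\gamma=C_1(m^{-1/2}+\nu^-)$ with $C_1$ large. The first bound is trivial unless $\gamma B\le1$. In that case
$\psi=\E e^{\gamma\xi}\ge1-\gamma\nu^-+\gamma^2v/3\ge1+1/m$.
Stop the martingale $e^{\gamma S_i}\psi^{-i}$ at time $m$, or earlier if $S$ exceeds $x$. Since $\psi^{-m}\le1/2$, we get
$1\le e^{\gamma(x+B)}\{1-\Pr(M_m\le x)/2\}$. Hence $\Pr(M_m\le x)\le2\gamma(x+B)$.

For the second bound take $\gamma=C_1(1+K')/\sqrt m$. The same estimate shows that $e^{-\gamma S_i}$ is a submartingale. Let $D=K'+2B$, and let $q$ be the probability that $S$ leaves $[-D\sqrt m,x]$ at the bottom. Optional stopping gives $1\le e^{-\gamma x}+qe^{\gamma(D\sqrt m+B)}$, so $q\ge cx/\sqrt m$. From the bottom, the walk stays below 0 for $m$ further steps with probability at least $3/4$, by Kolmogorov's inequality.
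\end{proof}

Every margin $Z$ has $Z(0)=0$. Its $n$th increment is $\zeta_n=\pm(x_{jn}-\lambda)$ plus a nonrandom term of size at most $K/\sqrt n$. We call $\mu=\E\zeta_n$ its \emph{drift}. Note that $\E\zeta_n^2=p_j(1-p_j)/g+(p_j-\lambda)^2$ is bounded away from 0 uniformly in $p_j$.

Call $n\ge1$ an \emph{exit} if $Z(n)\ge0$, and let the \emph{level} $A(n)$ be the number of exits up to $n$. Let $T_k$ be the $k$th exit and $R_k=Z(T_k)$. We set $T_0=R_0=0$, and $R_k=\infty$ if $T_k=\infty$. Put $\xi_k=\zeta_{T_k+1}$, using an independent copy of $\zeta_1$ if $T_k=\infty$. Let $\mathcal G_k$ be generated by the row up to $T_k$ and by $\xi_0,\ldots,\xi_{k-1}$. Then $\xi_k,\xi_{k+1},\ldots$ are independent copies of $\zeta_1$, independent of $\mathcal G_k$.

If $Z(T_k+1)\ge0$, it equals $R_{k+1}$. Otherwise $R_{k+1}$ is larger than it, and is either infinite or at most $1+K$. Iterating this comparison with the recursion of Lindley (1952), and using $\sum_{l<i\le k}i^{-1/2}\le2(k-l)/\sqrt k$, we obtain
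\begin{align}
R_k&\ge R_l+\sum_{i=l}^{k-1}\xi_i-\frac{2K(k-l)}{\sqrt k}\qquad(0\le l\le k),\label{lin}\\
R_k&\le1+K+\max_{0\le l\le k}\Bigl\{\sum_{i=l}^{k-1}\xi_i+\frac{2K(k-l)}{\sqrt k}\Bigr\}\qquad\text{if }T_k<\infty.\label{lin2}
\end{align}

\begin{lem}\label{height}
The following bounds hold uniformly in $p$.
\begin{enumerate}
\item[(a)] For $l<k$ and $w\ge1$, $\Pr(R_k\le w\mid\mathcal G_l)\le Cw\{(k-l)^{-1/2}+\mu^-\}$.
\item[(b)] For integers $i,w\ge1$, $\Pr\{R_k\le w\text{ for some }k\in[iw^2,(i+1)w^2]\}\le C(i^{-1/2}+w\mu^-)$.
\item[(c)] If $\mu=0$ and $C\le w\le\sqrt k$, then $\Pr(R_k\le w)\ge cw/\sqrt k$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We may assume that $m=k-l$ is large. By \eqref{lin} and $R\ge0$, the variable $R_k$ is at least the maximum of the $m$-step walk with increments $\xi_{k-1}-2K/\sqrt m,\ldots,\xi_l-2K/\sqrt m$. Apply Lemma \ref{walk}.

(b) We may assume that $w\mu^-\le1$. Put $l=iw^2$ and $D=\max_{l\le k\le l+w^2}(-\sum_{l\le r<k}\xi_r)$. Then $D$ is independent of $R_l$, and $\E D\le2w$ by Doob's inequality. By \eqref{lin}, the event implies $R_l\le(1+2K)w+D$. Apply (a) conditionally on $D$.

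(c) All $T_k$ are finite by the law of the iterated logarithm. Use \eqref{lin2}, reverse time, and apply the second part of Lemma \ref{walk}.
\end{proof}

The next lemma shows that two margins, compared at equal levels, are rarely small together.

\begin{lem}\label{occ}
Let $Z$ and $Z'$ be margins of different doses, with drifts $\mu$ and $\mu'$, and let $\bar\mu=\max\{\mu^-,(\mu')^-\}$. For integers $w\ge1$, $\iota\in\{0,1\}$ and any $\bar k\ge0$,
\begin{gather*}
\E\,\#\{n\ge0:|Z(n)|\le w,\ A(n)=0\}\le Cw^2,\\
\E\,\#\{n\ge0:|Z(n)|\le w,\ R'_{A(n)+\iota}\le w,\ A(n)\le\bar k\}\le Cw^2\{\log(2+\bar k)+\bar k\bar\mu^2\}.
\end{gather*}
\end{lem}
\begin{proof}
Both counts increase with $w$, so we may assume that $w$ is large. Suppose first that $|\mu|>1/w$. For $n\ge Cw^2$, the event $|Z(n)|\le w$ requires $\sum_{i\le n}\zeta_i$ to deviate from its mean by at least $n|\mu|/2$. By Hoeffding's inequality this has probability at most $2e^{-n\mu^2/2}$. Summing over $n$ proves both bounds.

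Now let $|\mu|\le1/w$. Let $Q_i$ count the $n$ with $|Z(n)|\le w$ and $iw^2\le A(n)<(i+1)w^2$. Starting from a counted time $n\ge w^2$, the mean change of $Z$ over up to $2w^2$ steps is at most $(2+2K)w$ in size. By the invariance principle, the centered increments have partial sums above $(3+2K)w$ throughout steps $w^2+1,\ldots,2w^2$ with probability at least $c$. This is uniform, because $p_j\to\lambda$ as $w\to\infty$. That event creates $w^2$ exits and ends the count. Repeating the trial at successive counted times at least $2w^2$ apart gives
\[
\E Q_i\le Cw^2\Pr(Q_i>0).
\]
The case $i=0$ proves the first bound.

If $n$ is counted, then $R_{A(n)}\le w$. Indeed, either $n=T_{A(n)}$, or $Z$ is negative one step after $T_{A(n)}$, which forces $R_{A(n)}\le1+K$. So Lemma \ref{height}(b) bounds $\Pr(Q_i>0)$ for $i\ge1$. Block $i$ contributes to the second count only if $R'_k\le w$ for some $k\in[iw^2,(i+1)w^2]$, and this event is independent of $Z$. The second expectation is thus at most
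\[
Cw^2\Bigl\{1+\sum_{1\le i\le\bar k/w^2}(i^{-1/2}+w\bar\mu)^2\Bigr\}\le Cw^2\{\log(2+\bar k)+\bar k\bar\mu^2\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
{\it Step 1: forecasts.} Let $\mathcal E$ be the event that $|y_j(n+k)-y_j(n)-kp_j|\le\sqrt{Lk}$ for all $j$ and $0\le n<n+k\le N$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le2JN^2e^{-2L}\le s/N$. The cycles treat at most $N$ cohorts in all, and any later cohort is needed. Hence $U\le N$ and $W\le2N$ always. It suffices to show that $U=0$ on $\mathcal E$, and to bound the expected number of cycles there.

Put $\beta=\sqrt L+2K$. On $\mathcal E$, every margin satisfies
\begin{equation}\label{reg}
|Z(n+k)-Z(n)-k\mu|\le\beta\sqrt k,\qquad|Z(n)-n\mu|\le\beta\sqrt n .
\end{equation}
Eliminating $\mu$ and using $1+\sqrt{k/n}\le\frac32(1+k/n)$ gives, for $n\ge1$,
\[
\Bigl|\frac n{n+k}Z(n+k)-Z(n)\Bigr|\le\tfrac12\sqrt{\Lambda k}.
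\]
This has two consequences.
\begin{itemize}
\item[(F1)] If $1\le k\le h(|Z(n)|)$, then $Z(n+k)$ has the sign of $Z(n)$ and at least half its size.
\item[(F2)] If $k\le n$, then $|Z(n+k)|\le2|Z(n)|+\sqrt{\Lambda k}$.
\end{itemize}

{\it Step 2: no surplus.} Under an overdose rule, an open dose has $Z^\dd\le K_\oo<\sqrt\Lambda$, so $h(Z^\dd)=0$. Consider a cycle at dose $j$ with $H\ge1$. By (F1), none of its first $H$ cohorts closes dose $j$. If $H^+=\infty$ or $H\le h(-Z_j^\e)$, none of them causes an escalation. Otherwise $H\le h(Z_{j+1}^\dd)$. There is then no overdose rule, and each of the next $H$ cohorts at $j+1$ sends the trial back to $j$. Likewise, either none of the first $H$ cohorts causes a de-escalation, or each of the next $H$ cohorts at $j-1$ sends the trial back.

Since $2H+1\le N-t$, the two batches contain exactly the cohorts that the reference trial treats up to its $(H+1)$th further cohort at dose $j$. The same is trivially true when $H=0$. By induction, $U=0$ on $\mathcal E$.

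{\it Step 3: crossings.} Moves up and down between two adjacent doses alternate. Suppose that the reference trial is about to treat cohort $n+1$ at dose $j$. If dose $j+1$ is open, then its last cohort, if any, was a de-escalation. With $Z=Z_j^\e$ and $Z'=Z_{j+1}^\dd$, the current value of $Z'$ is therefore $R'_{A(n)}$. If $j>1$, then with $Z=Z_j^\dd$ and $Z'=Z_{j-1}^\e$, the current value of $Z'$ is $R'_{A(n)+1}$.

In either case $Z'\ge0$, and both margins have had at least $A(n)$ exits. By \eqref{reg},
\begin{equation}\label{kbar}
A(n)\le\bar k=\min(N,\beta^2/\bar\mu^2).
\end{equation}
Under an overdose rule we may instead take $\bar k=C$. This is because a de-escalation that leaves the dose open requires $f_\dd<f_\oo$, which holds at only finitely many counts.

{\it Step 4: types of cycles.} Set aside the cycles in which the count at some dose more than doubles, including first visits. Also set aside those with $H=\lfloor(N-t-1)/2\rfloor$, each of which at least halves $N-t$. Together they number at most $C\log N$.

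For each remaining cycle, choose one of $H^+,H^-,H^\oo$ that equals $H$, and put $u=\sqrt{\Lambda(H+1)}$. If it is $H^+$ or $H^-$, take the corresponding pair $(Z,Z')$ from Step 3. At the start of the cycle, $Z>-u$ and $0\le Z'<u$. Call the cycle \emph{tight} if $Z\le3u$, and \emph{loose} otherwise.

Two consecutive cycles cannot both be loose. By (F1), all $H+1$ cohorts at dose $j$ in a loose cycle call for a move to the dose of $Z'$, so the next cycle is at that dose. At its start, $Z>3u/2$ by (F1) and $0\le Z'\le3u$ by (F2). If the term chosen for the new cycle concerns the same pair of doses, then its value $u'$ exceeds $Z$. Thus $Z'\le3u'$, and it is tight. If the term concerns the opposite direction, the relevant margin of the new dose is at most 0, because $Z'\ge0$ and $f_\e\le f_\dd$. Again it is tight. It remains to count the tight cycles and those limited by $H^\oo$.

{\it Step 5: counting.} Consider cycles with $2^i\le H+1<2^{i+1}$, and let $w_i=\lceil7\sqrt{2^{i+1}\Lambda}\,\rceil$. Let $n_j$ be the count at dose $j$ at the start of the cycle. In a tight cycle, (F2) and Step 3 show that each $n\in\{n_j,\ldots,n_j+H\}$ satisfies
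\[
|Z(n)|\le w_i,\qquad R'_{A(n)+\iota}\le w_i,\qquad A(n)\le\bar k,
\]
where $\iota=0$ for $H^+$ and $\iota=1$ for $H^-$. In a cycle limited by $H^\oo$, each such $n$ has $|Z_j^\oo(n)|\le w_i$, and this margin has had no exit. Distinct cycles use distinct pairs $(j,n)$.

By Lemma \ref{occ} and \eqref{kbar}, the expected number of these cycles on $\mathcal E$ is at most
\[
C2^{-i}w_i^2(\log N+\beta^2)\le CL^2 .
\]
Under an overdose rule it is at most $C2^{-i}w_i^2\le CL$. Summing over $i\le\log_2N$ proves the first two bounds on $\E W$.

Finally, if no drift is zero, \eqref{reg} gives $\#\{n\le N:|Z(n)|\le w_i\}\le C_p(w_i+L)$. Since $\sum_i2^{-i}(w_i+L)\le CL$, the last bound follows. \qed

\subsection{Proof of Theorem \ref{lower}}
Let $Z^1=Z_1^\e$ and $Z^2=Z_2^\dd$, with levels $A_a$ and exit heights $R^a_k$ for $a=1,2$. Both margins have zero drift.

{\it Step 1: levels.} Exits of the two margins alternate in the reference trial, so $|A_1(n_1^*)-A_2(n_2^*)|\le1$. Hence, if $\{a,b\}=\{1,2\}$ and a schedule has treated $m_b$ cohorts at dose $b$, then
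\begin{equation}\label{sur}
U\ge A_b(m_b)-A_a(N)-1 .
\end{equation}
By the strong law, row 2 calls for escalation only finitely often, and each higher row eventually always calls for de-escalation. The number of cohorts above dose 2 is thus almost surely bounded in $N$. When it is at most $N/3$, the final level $k^*=\min_aA_a(n_a^*)$ is at least $\min_aA_a(\lfloor N/3\rfloor)-1$.

Now $Z^a(n)\ge\sum_{i\le n}\zeta_i-2K\sqrt n$, and Brownian motion almost surely spends positive time above any multiple of $\sqrt t$ before time $1/3$. The invariance principle gives
\begin{equation}\label{final}
\lim_{\eta\downarrow0}\liminf_{N\to\infty}\Pr(k^*\ge\eta N)=1 .
\end{equation}
Let $k_r=\min_aA_a(m_a)$ after $r$ batches. Then $k_0=0$ and $k_W\ge k^*$. For a small $\epsilon>0$, define
\[
\ell=\lceil\epsilon\log N\rceil,\qquad\rho_k=\max(R_k^1,R_k^2,N^{1/2-2\epsilon}),\qquad q_k=\ell\lceil\rho_k^2/\ell^2\rceil .
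\]
For large $N$, we have $N^{1-5\epsilon}\le q_k\le2\rho_k^2/\ell$.

{\it Step 2: a batch cannot gain many levels.} Condition on the first $r$ batches and on the choice of the next one. Write $k=k_r$, $\rho=\rho_k$ and $q=q_k$, all of which are then known. Choose $a$ with $A_a(m_a)=k$, so that $Z^a(m_a)\le\rho$. Let $S$ be the walk formed by the unobserved $\zeta$'s of row $a$.

Split its first $q$ steps into $\ell$ equal blocks. Each block has sum at most $-\sqrt{q/\ell}\le-\rho/\ell$ with probability at least $c$. Hence $\Pr(S_q\le-\rho)\ge c^\ell$.

For $S'_i=S_{q+i}-S_q$, require that $S'_q\le-6K\sqrt q$. On each interval $[m,2m]$ with $m=q,2q,4q,\ldots$ below $N$, require that $S'-S'_m$ stay below $K\sqrt m$ and end below $-3K\sqrt m$. These requirements are independent, and each has probability at least $c$ by the invariance principle. They imply $S'_i<-3K\sqrt i$ for $q\le i\le N$.

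Altogether, with probability at least $N^{-C_2\epsilon}$, where $C_2$ does not depend on $\epsilon$, we have $S_i<-\rho-2K\sqrt i$ for $2q\le i\le N$. Row $a$ then stalls, in the sense that $A_a(N)\le k+2q$.

The event $k_{r+1}>k+4q$ requires the other row $b$ to have a level above $k+4q$ after the next batch. This is conditionally independent of the stall, and together they force $U\ge q$ by \eqref{sur}. Therefore
\[
\Pr(k_{r+1}>k_r+4q_{k_r})\le N^{-1+(C_2+5)\epsilon}\,\E U\le N^{-\alpha/2}
\]
for $\epsilon=\alpha/(2C_2+10)$. With probability tending to 1,
\begin{equation}\label{jump}
k_{r+1}\le k_r+4q_{k_r}\qquad\text{for all }r\le\log^4N .
\end{equation}

{\it Step 3: $\rho_k$ falls slowly.} We claim that, with probability tending to 1,
\begin{equation}\label{slow}
\rho_{k'}\ge\rho_k/2\qquad\text{whenever }k\le N\text{ and }k\le k'\le k+4q_k .
\end{equation}
Suppose that this fails, and let $w$ be the power of 2 with $w/2<\rho_k\le w$. Then one of $R^1,R^2$ falls by at least $w/4$ within $8w^2/\ell$ levels. By \eqref{lin}, the corresponding sum of $\xi$'s is at most $-w/8$ for large $N$.

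For each $w$, divide the levels into blocks of length $w^2$. By Lemma \ref{height}(b) and independence of the rows, the expected number of blocks containing a level $k\le N$ with $\rho_k\le w$ is at most $C\log N$. The first such level in a block is a stopping time. Cover the rest of the block by at most $\ell$ intervals of length $\lceil8w^2/\ell\rceil$, and apply Hoeffding's maximal inequality over twice that length from the start of each. The conditional probability of such a fall is at most $C\ell e^{-c\ell}$. There are $O(\log N)$ possible values of $w$, so the claim follows.

{\it Step 4: the clock.} Let $\Gamma=\sum_{k<N^{1-\epsilon}}\rho_k^{-2}$, and use the identity
$\E\rho_k^{-2}=\int2w^{-3}\Pr(\rho_k\le w)\,dw$.
By Lemma \ref{height}(c), $\Pr(\rho_k\le w)\ge cw^2/k$ for $N^{1/2-2\epsilon}\le w\le\sqrt k$. So $\E\rho_k^{-2}\ge c\epsilon(\log N)/k$ for $k\ge N^{1-2\epsilon}$, and $\E\Gamma\ge c\epsilon^2\log^2N$.

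By Lemma \ref{height}(a), given both rows up to their $k$th exits, the conditional mean of $\rho_{k+i}^{-2}$ is at most $C(\log N)/(1+i)$ for $0\le i\le N$. Expanding the square gives $\E\Gamma^2\le C\log^4N$. The Paley--Zygmund inequality now yields $\Pr(\Gamma\ge c\log^2N)\ge c$, with $c$ depending on $\epsilon$.

Suppose that this event occurs together with \eqref{jump}, \eqref{slow} and $k^*\ge N^{1-\epsilon}$. Either $W>\log^4N$, or every batch satisfies
\[
\sum_{k_r\le k<\min(k_{r+1},N^{1-\epsilon})}\rho_k^{-2}\le4q_{k_r}\cdot4\rho_{k_r}^{-2}\le32/\ell .
\]
In the second case $W\ge\ell\Gamma/32\ge c\log^3N$. This proves (a).

{\it Step 5: no surplus.} With positive probability, the next $N$ cohorts of row $a$ in Step 2 consist only of DLTs (if $a=1$) or contain none (if $a=2$). That row then has at most $C(1+R^a_k)$ further exits up to $N$. If $U=0$ almost surely, \eqref{sur} and conditional independence force
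\[
k_{r+1}-k_r\le C\Bigl\{1+\max_a\max_{n\le N}Z^a(n)\Bigr\}\quad\text{for all }r.
\]
By Kolmogorov's inequality and \eqref{final}, with probability at least $1/2$ the right side is at most $C\sqrt N$ and $k^*\ge cN$. This proves (b). \qed

\subsection{Proof of Theorem \ref{crm}}
{\it Step 1: reduction to two walks.} Let $\Psi_t$ be the log posterior density after $t$ cohorts. With $z=-e^\theta\log\pi_j$, a DLT contributes $-z$ to $\Psi_t'$ and a non-DLT contributes $z/(e^z-1)$. Both have negative derivatives in $\theta$. So $\Psi_t$ is concave, and near $\theta_0$ we have $ct\le-\Psi_t''\le Ct$ and $|\Psi_t'''|\le Ct$.

At any fixed $\theta\ne\theta_0$, the increments of $\Psi'_t(\theta)$ are bounded. Their conditional means have the sign of $\theta_0-\theta$ and are bounded away from 0. Hence the mode converges to $\theta_0$ almost surely. By Laplace's method, the mean differs from the mode by $O(1/t)$. So eventually only doses 1 and 2 are used. Moreover, dose 1 is then chosen if $\Psi_t'(\theta_0)<-C$, and dose 2 if $\Psi_t'(\theta_0)>C$.

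Let $V_1(n)$ be the score at $\theta_0$ of the first $n$ cohorts of row 1, and let $V_2(n)$ be minus that of row 2. These are independent nondegenerate walks with bounded, mean-zero increments. Write $\{a,b\}=\{1,2\}$. We have shown that, for an almost surely finite $D$ not depending on $N$, dose $b$ is used only when the current values satisfy $V_b\le V_a+D$.

Let $G$ be the event that $D\le w$ and at most $N/3$ cohorts are treated above dose 2. Then $\Pr(G)\to1$ as $w,N\to\infty$. Let $\sigma_a(i)$ be the first $n$ with $V_a(n)>iw$. On $G$, two facts hold.
\begin{itemize}
\item[(G1)] If $\max_{n\le N}V_a(n)\le iw$, then $n_b^*\le\sigma_b(i+1)$.
\item[(G2)] If $\sigma_1(i+1)$ and $\sigma_2(i+1)$ are less than $N/3$, then $n_a^*\ge\sigma_a(i)$ for both $a$.
\end{itemize}
For (G2), note that some row $b$ is used beyond $\sigma_b(i+1)$, which requires $V_a>iw$ at that time.

{\it Step 2: few batches force early commitment.} Let $w$ exceed a large constant, and put $I=\lfloor c_1\sqrt N/w\rfloor$. Suppose that $I\ge48\,\E W$. For small $c_1$, Lemma \ref{walk} shows that both $\sigma_a(I+4)$ are less than $N/3$ with probability at least 0.9.

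Call $i\in\{1,\ldots,I\}$ \emph{slow} if $\sigma_a(i+3)-\sigma_a(i+2)\ge c_2w^2$ for both $a$. For small $c_2$, each $i$ is slow with probability at least 0.99, by Kolmogorov's inequality. So at least half are slow with probability at least 0.98. Also $\Pr(W\le2\,\E W)\ge1/2$ and $\Pr(G)\ge0.9$. These four events hold together with probability at least $1/4$.

Let $\kappa_a(i)$ be the index of the batch containing cohort $\sigma_a(i)$ of row $a$, or $\infty$ if there is none. On the four events, (G2) shows that these indices are finite for $i\le I+3$. At most $6W\le I/4$ values of $i\le I$ have $\kappa_a(i)\ne\kappa_a(i+3)$ for some $a$. Each of the remaining slow values, at least $I/4$ in number, satisfies for some $a$ the event
\[
F_{ia}=\{\sigma_a(i)\le N,\ \ \kappa_b(i+3)\le\kappa_a(i)<\infty,\ \ \sigma_b(i+3)-\sigma_b(i+2)\ge c_2w^2\}.
\]
Hence $\sum_{i\le I}\Pr(F_{ia})\ge I/32$ for one fixed $a$.

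{\it Step 3: early commitment causes surplus.} The batches up to and including $\kappa_a(i)$ are chosen without seeing row $a$ beyond $\sigma_a(i)$. So $F_{ia}$ is independent of the later increments of $V_a$. By Lemma \ref{walk}, given $F_{ia}$,
\[
\max_{n\le N}V_a(n)\in(iw,(i+1)w]
\]
with probability at least $cw/\sqrt N$. These events are disjoint for different $i$. Thus one of them occurs together with its $F_{ia}$ with probability at least $cIw/\sqrt N\ge c_3$, where $c_3>0$ does not depend on $w$ or $N$. If $G$ also holds, (G1) gives $n_b^*\le\sigma_b(i+2)$, although cohort $\sigma_b(i+3)$ was treated. Then $U\ge c_2w^2$.

For large $w$ and $N$ we have $\Pr(G^c)\le c_3/2$, and so $\E U\ge c_2c_3w^2/2$. This is false for $w=C\sqrt{1+\E U}$ with $C$ large. For that $w$ we must therefore have $48\,\E W>I$. Since $W\ge1$, the theorem follows. \qed

\end{document}
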